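# Convex Load-Balancing Partitions for Non-Uniform Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

A population is to be split evenly among $m$ facilities, so that each facility serves a convex region and the average travel distance is small. Constant-factor approximations are known when the population is spread uniformly over a fat convex region in the plane. We allow any population density with finite first moment, in any fixed dimension. We prove that there is always an exactly balanced convex division whose cost is $O(\log^2 m)$ times that of the best balanced division into regions of arbitrary shape. The convex regions can even be fixed before the facilities are placed.

## 1 Introduction

When a territory is divided among $m$ facilities, three things are desirable. The facilities should have equal loads, the clients should not travel far, and the regions should be convex. We ask how much travel must be added in order to obtain convexity.

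Suppose, for example, that the facilities are clinics in a country made up of cities, villages and empty land. The load of a clinic is the number of its patients, which has little to do with the area of its district. A useful guarantee must therefore hold for very uneven populations.

This leads to the following problem. The demand is a measure $\mu$ on $\mathbb R^d$ of total mass $m$, with a density and a finite first moment. The facilities are points $\mathcal P=\{p_1,\dots,p_m\}$. A *division* is a partition of $\mathbb R^d$ into regions $R_1,\dots,R_m$ of mass $1$, where $R_i$ is served by $p_i$ but need not contain it. Its *cost* is
$$\sum_i\int_{R_i}|x-p_i|\,d\mu(x).$$
Let $\mathrm{opt}(\mathcal P)$ be the infimum of the cost over all divisions, convex or not.

If the loads may differ, the Voronoi diagram is both cheapest and convex. If the regions need not be convex, the optimum is an additively weighted Voronoi diagram [1, 9]. Carmi and Katz [5] imposed both requirements and gave a constant-factor approximation for uniform demand in a square. They cut the square into a grid, without looking at the facilities, and then match cells to facilities.

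Their argument uses the fact that the cost of a convex region is at least proportional to its diameter. This fails for uneven demand. If each clinic stands in a village of almost the right population, the optimum moves only a handful of people. A convex district may be unable to reach those people without swallowing other villages. The surplus must then be passed along a chain of districts, and such chains can make long detours.

We construct a convex division, called TUBE-MIN-SUM, whose cost is $O(\log^2m)\cdot\mathrm{opt}(\mathcal P)$ for every such demand in every fixed dimension. Like the grid of [5], a single partition works for all placements of the facilities (Theorem 1). For given facilities and $n$ distinct clients, with $m$ dividing $n$, the same factor is achieved in expected time polynomial in $n$ and in the logarithm of the spread of the input (Theorem 2).

We know of no earlier polylogarithmic bound for general demand. The standard source of balanced convex regions is the power diagram [3, 6], and we show that it can lose a factor of $\Omega(\sqrt m)$ in the plane (Theorem 3).

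## 2 The Algorithm

Fix $d\ge2$ and $m\ge2$, and put $\lambda=\log_2m$. Sets of mass zero are ignored. Facilities at the same location are regarded as distinct. We write $\|y\|$ for the distance from a real number $y$ to the nearest integer.

We use constants $\alpha,G,C,\Gamma$, where $\alpha$ is an integer, and we put $K=\alpha^d$. They are chosen in this order, each sufficiently large in terms of $d$ and its predecessors. In the analysis, $O(\cdot)$ hides factors that depend on $d$ but not on these constants, while $O^*(\cdot)$ may depend on them too.

The algorithm starts from an arbitrary division $\mathsf{ref}$. Let $p(x)$ be the facility that serves $x$ in $\mathsf{ref}$, and let $\ell(x)=|x-p(x)|$. For $P\subseteq\mathcal P$, let $S(P)=\{x:p(x)\in P\}$. This set has mass $|P|$.

**Pieces.** A *piece* is a pair $(Q,P)$, where $Q$ is a convex set of positive integer mass and $P\subseteq\mathcal P$. We do not require $\mu(Q)=|P|$. The points of $Q\cap S(P)$ are *attached*, those of $Q\setminus S(P)$ are *loose*, and those of $S(P)\setminus Q$ are *missing*. The *defect* of the piece is the total mass of its loose and missing points.

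**Slicing.** To slice a piece we choose a vector $u$, thresholds $t_1<\dots<t_{q-1}$, and a number $\xi\in[1/3,2/3]$. Put $t_0=-\infty$ and $t_q=\infty$, and define
$$T_j=\{x:t_{j-1}<u\cdot x\le t_j\},\qquad P_j=P\cap T_j,\qquad M_j=\mu(Q\cap\{u\cdot x\le t_j\}).$$
Slide the $j$-th hyperplane parallel to itself until the mass of $Q$ below it is $\lfloor M_j+\xi\rfloor$. We use one fixed position for each integer, with $-\infty$ for $0$ and $+\infty$ for $\mu(Q)$.

The hyperplanes keep their order and cut $Q$ into convex sets $Q_1,\dots,Q_q$ of integer mass. The *children* are the pieces $(Q_j,P_j)$ with $Q_j\ne\emptyset$. Note that the facilities are distributed before the sliding and the demand after it.

Let $f_j=M_j-\lfloor M_j+\xi\rfloor$, and let $Z_j$ be the part of $Q$ swept by the $j$-th hyperplane. Then $f_0=f_q=0$ and
$$\mu(Z_j)=|f_j|\le\min\{2/3,\;2\|M_j\|\}.\tag{1}$$

Let $E_j=(Q\cap T_j)\,\triangle\,S(P_j)$. It consists of the loose points in $T_j$, the missing points of the facilities in $P_j$, and the attached points $x$ for which exactly one of $x,p(x)$ lies in $T_j$. The set $S(P_j)$ has integer mass, and $Q_j$ differs from $Q\cap T_j$ only within $Z_{j-1}\cup Z_j$. Hence
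$$\|M_j-M_{j-1}\|\le\mu(E_j),\qquad \mathrm{defect}(Q_j,P_j)\le\mu(E_j)+|f_{j-1}|+|f_j|.\tag{2}$$

**Links.** Sliding passes a surplus from slab to slab. Under careless recursion the resulting chain zigzags, and its length can grow by a constant factor at every scale. To prevent this, we record where the surplus enters and leaves a piece.

A *link* of radius $w$ consists of two points $a,b$, a set $A$ of loose points and a set $B$ of missing points, such that:

- $\mu(A)=\mu(B)=\delta$, where $0<\delta\le2/3$;
- both $x$ and $p(x)$ are within distance $w$ of $a$, for $x\in A$;
- $p(x)$ is within distance $w$ of $b$, for $x\in B$.

A piece without a link has $\delta=0$. The *excess* of a piece is $e=\mathrm{defect}-2\delta$.

**Nodes.** A *node* is a piece $(Q,P)$ with a *scale* $D>0$, a *phase* $i\in\{0,\dots,d-1\}$, and a nonempty compact convex *core* $V\supseteq P$. The core has diameter at most $D$, and width at most $D/(K\sqrt d)$ in each of the first $i$ coordinate directions. A node may have one link, of radius
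$$w=\frac{D}{\Gamma\lambda}.$$

**The recursion.** The root is $(\mathbb R^d,\mathcal P)$, with core $\mathrm{conv}\,\mathcal P$, scale $\max\{\mathrm{diam}\,\mathcal P,\mathrm{cost}(\mathsf{ref})/m\}$, phase $0$ and no link. A node with $D\le\mathrm{cost}(\mathsf{ref})/m$ is a leaf. Every other node is split as described in Section 2.2. We carve out a thin tube around the segment $ab$ and slice it crosswise, and we slice the rest nearly perpendicularly to the next coordinate axis.

At the end, each leaf is cut by parallel hyperplanes into cells of mass $1$. This gives convex cells $\sigma_1,\dots,\sigma_m$. We assign them to the facilities by a minimum-weight perfect matching, where the weight of $(p_i,\sigma_j)$ is $\int_{\sigma_j}|x-p_i|\,d\mu$. The resulting division is TUBE-MIN-SUM.

### 2.1 Slicing along a random grid

We first show that, in a slightly random direction, the mass swept by a hyperplane lies near a single point, apart from a controlled error. This is what makes links available.

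Fix a node of scale $D$, and put
$$s=\frac w{2K},\qquad r=\frac s{16},\qquad \varepsilon=\frac D{(\Gamma m)^2}\le r.$$
Let $\psi(y)=\min\{y,D\}$ for $y\ge\varepsilon$, and $\psi(y)=0$ for $y<\varepsilon$. The *charge* $\Psi$ of the node is the integral of $\psi(\ell(x))$ over its region.

Let $(Q,P)$ be a piece whose region lies in that of the node. Let $h\ge s$ and $1/(2K\sqrt d)\le\tau\le1$. Assume that all facilities of $P$ are within distance $h/\tau$ of a line with unit direction $u_0$.

Choose $v\perp u_0$ with independent coordinates uniform in $[-\tau/\sqrt d,\tau/\sqrt d]$, in a fixed orthonormal basis of $u_0^\perp$. Put $u=u_0+v$, so that $|v|\le\tau$ and $|u|<2$. Independently, choose a uniformly random translate $\mathcal G$ of $h\mathbb Z$. We use the following terms.

- An attached point $x$ is *far* if $\ell(x)>r$. It is *cut* if $x$ and $p(x)$ lie in different slabs of the grid $\mathcal G$.
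- A facility $p\in P$ is *heavy* if its attached points that are not far have mass at least $7/8$. In that case, let $\rho_p\le r$ be the least radius within which its attached points have mass at least $3/4$.
- A value $t\in\mathcal G$ *hits* a heavy facility $p$ if $|t-u\cdot p|\le2\rho_p$. At most one value can do so.
- The *key* of a heavy facility $p$ is $\kappa(p)=u\cdot p+2\rho_p$. Let $c(t)$ be the heavy facility with the least key exceeding $t$, if there is one.
- A heavy facility $p$ is *$y$-tied* if, for some $t\in\mathcal G$,
$$|\kappa(c(t))-u\cdot p|\le y\quad\text{and}\quad|c(t)-p|>s/2,$$
or if this holds after $(u,\mathcal G)$ is replaced by $(-u,-\mathcal G)$.
- An attached point $x$ that is not far is *tied* if $p(x)$ is heavy and is $y$-tied for $y=2\max\{\ell(x),\rho_{p(x)}\}$.

The *error* of the grid, $\mathrm{err}$, is the mass of the far, cut and tied points, plus the number of hit facilities.

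**Ties are unlikely.** We claim that, for a heavy facility $p$ and $y\le2r$,
$$\Pr[p\text{ is }y\text{-tied}]=O\big(y/(\tau s)\big).\tag{3}$$
The bound does not depend on the number of facilities.

By symmetry it suffices to treat $(u,\mathcal G)$. Suppose that $c=c(t)$ causes the tie, and let $z$ be the component of $c-p$ orthogonal to $u_0$. Since $|u\cdot(c-p)|\le4r$, we have $s/2<|c-p|\le4r+2|z|$. Thus some coordinate of $z$ exceeds $s'=s/(8\sqrt d)$ in absolute value.

By a union bound, we may fix this coordinate and its sign, say positive. Call a heavy facility $c$ *steep* if this coordinate of $c-p$ exceeds $s'$. Let $\theta$ be the corresponding coordinate of $v$, and condition on the other coordinates. Then $\theta$ is uniform in an interval $J$ of length $2\tau/\sqrt d$. For steep $c$, the function
$$\varphi_c(\theta)=\kappa(c)-u\cdot p$$
is affine, with slope in $(s',2h/\tau]$.

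Call $\theta$ *busy* if $|\varphi_c(\theta)|\le y$ for some steep $c$. Let $\gamma(\theta)$ be the distance from $-y$ to the largest value $\varphi_c(\theta)$ below $-y$, or $\infty$ if there is none. A tie requires $\theta$ to be busy. Since no key lies strictly between $t$ and $\kappa(c(t))$, it also requires
$$t-u\cdot p\in[-y-\gamma(\theta),\,y]$$
for some $t\in\mathcal G$. Given $\theta$, this has probability at most $2y/h+\min\{1,\gamma(\theta)/h\}$.

Let $\theta_1<\theta_2<\cdots$ be the values at which some $\varphi_c$ equals $-y$, followed by $\infty$. A busy $\theta$ lies in some $[\theta_k,\theta_{k+1})$, and the bounds on the slopes give
$$\theta\le\theta_k+2y/s',\qquad \gamma(\theta)\le(2h/\tau)(\theta_{k+1}-\theta_k).$$
The probability of a tie is therefore at most
$$\frac{2y}h+\frac{2y}{s'|J|}\sum_k\min\Big\{1,\frac{2(\theta_{k+1}-\theta_k)}\tau\Big\},$$
where the sum is over the intervals that meet $J$. All but two of these intervals lie inside $J$, so the sum is at most $2+2|J|/\tau\le6$. This proves (3).

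**The error is small.** The far points have mass at most $\Psi/r$. Any other attached point is cut with probability at most $2\ell(x)/h$. A heavy facility is hit with probability at most $4\rho_p/h$. It has attached mass at least $1/8$ at distance $\rho_p$ or more, so $\sum_p\psi(\rho_p)\le8\Psi$.

Each cut, hit or tie thus has an associated length, namely $\ell(x)$, $\rho_p$, or their maximum. By these bounds and (3), those of length at least $\varepsilon$ contribute $O(\Psi/(\tau s))$ to the error in expectation.

Those of length below $\varepsilon$ occur only if some $u\cdot p$ is within $2\varepsilon$ of $\mathcal G$, or some heavy $p$ is $2\varepsilon$-tied. This has probability $O(m\varepsilon/(\tau s))=O(K^2/\Gamma)\le1/4$. Markov's inequality gives the following.

**Lemma 1** *With probability at least $1/2$, the grid has error $O^*(\Psi/w)$.*

Fix such a grid, and slice $(Q,P)$ using any thresholds from $\mathcal G$. For each grid value that hits a facility, call the first $2/3$ of mass of $Q$ on each side of its hyperplane (or the whole side, if it has less) a *buffer*. A point $x\in Q$ is *regular* if:

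- it is attached and is neither far, cut nor tied;
- it lies in no buffer; and
- $p(x)$ is heavy and not hit.

Let $U$ be the set of the other points of $Q$. A slab is *rich* if it contains a heavy facility that is not hit, and *poor* otherwise. A rich slab contains mass at least $3/4$ of $Q$. A poor slab contains no regular point.

**Swept regular points are concentrated.** For each $j$ there is a point $c_j$ such that
$$|x-c_j|\le s\ \text{ and }\ |p(x)-c_j|\le s\qquad\text{for all regular }x\in Z_j.\tag{4}$$
By symmetry, assume that the hyperplane slides upwards. Let $x\in Z_j$ be regular, and put $p=p(x)$. Since $x$ is not cut, $\kappa(p)>t_j$. Hence $c_j=c(t_j)$ exists and $\kappa(c_j)\le\kappa(p)$.

Since $x$ is in no buffer, $t_j$ does not hit $c_j$. So $Q$ has mass at least $3/4$ in $\{t_j<u\cdot z\le\kappa(c_j)\}$, and by (1) the sweep goes no further. Consequently
$$u\cdot p-2\ell(x)\le u\cdot x\le\kappa(c_j)\le u\cdot p+2\rho_p.$$
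Since $x$ is not tied, $|p-c_j|\le s/2$, and (4) follows.

**The excess of the children.** Put
$$\beta_j=\mu(E_j)+\mu(U\cap T_j),\qquad\Delta_j=|f_j-f_{j-1}|.$$
Let $\mathcal J$ be any set of slabs. Let $\mathrm{def}(\mathcal J)$ be the mass of the loose points in these slabs plus that of the missing points of their facilities.

Apart from a set of mass $O(\mathrm{err})$, every point of $U$ is loose or belongs to a non-heavy facility in its own slab. More than $1/8$ of the unit mass of a non-heavy facility is missing or far. Also, a cut point lies in at most two sets $E_j$. Hence $\sum_{\mathcal J}\beta_j=O(\mathrm{def}(\mathcal J)+\mathrm{err})$.

The function $M\mapsto M-\lfloor M+\xi\rfloor$ has period $1$. Thus $\Delta_j=\|M_j-M_{j-1}\|$, unless its unit jump falls in a certain interval of that length. For uniform $\xi\in[1/3,2/3]$ this has probability at most $3\|M_j-M_{j-1}\|$. By (2), $\mathbb E\Delta_j\le4\beta_j$. So, for at least half of the values of $\xi$,
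$$\sum_{j\in\mathcal J}(\beta_j+\Delta_j)=O(\mathrm{def}(\mathcal J)+\mathrm{err}).\tag{5}$$

Suppose that $T_j$ is poor. Then $\mu(Q_j)\le\beta_j+\Delta_j$ and $|P_j|\le\beta_j$. We give the child no link, and its excess $e_j$ is at most $2\beta_j+\Delta_j$.

Suppose that $T_j$ is rich and $f_{j-1},f_j>0$. Since $\mu(Q\cap T_j)>2/3$, we have $Z_{j-1}\subseteq Q_j\setminus T_j$ and $Z_j\subseteq T_j\setminus Q_j$. In the child, the regular points of $Z_{j-1}$ are therefore loose, and those of $Z_j$ are missing. Let $\delta_j$ be the smaller of their two masses. If $\delta_j>0$, then by (4), subsets of this mass form a link of radius $s$. Moreover,
$$|f_{j-1}|+|f_j|-2\delta_j\le\Delta_j+2\mu(U\cap T_j)+2\mu(U\cap Q_j).$$
The case $f_{j-1},f_j<0$ is symmetric. If $f_{j-1}f_j\le0$, the same inequality holds with $\delta_j=0$. In all cases $\delta_j\le\min\{|f_{j-1}|,|f_j|\}$. Using (2), we obtain:

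**Lemma 2** *The child of a poor slab has no link and has excess $e_j\le2\beta_j+\Delta_j$. The child of a rich slab can be given a link of radius $s$, or no link, so that $\delta_j\le|f_j|$ and both $e_j$ and $|f_j|-\delta_j$ are at most $2\beta_j+\Delta_j+2\mu(U\cap Q_j)$.*

### 2.2 Splitting a node

The *potential* of a node is
$$\Phi=\int_Q\mathrm{dist}(p(x),V)\,d\mu+g(|P|)\,\|\delta\|\,D+\omega e,$$
where
$$g(k)=G\Big(1+\frac{\log_2k}\lambda\Big),\qquad\omega=CD\alpha^{-i}.$$
We call the three terms the *distance*, *link* and *excess* terms. The link term is $0$ when there is no link. Otherwise $P\neq\emptyset$ and $G\le g(|P|)\le2G$.

We show that a split increases the total potential by at most $O^*(\lambda)\Psi$. For $Q'\subseteq Q$, write $W(Q')=\int_{Q'}\mathrm{dist}(p(x),V)\,d\mu$.

**Step 1: carving out the tube.** If the node has no link, the whole piece is called an *outer piece*, we put $\mathrm{err}_0=0$, and there is no tube.

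Otherwise, take orthonormal coordinates in which $b=0$ and $a=(-|ab|,0,\dots,0)$. Choose $w'$ uniformly in $[2w,3w]$. The *walls* are the $2d$ hyperplanes bounding the box
$$[-|ab|-w',\,w']\times[-w',w']^{d-1}.$$
The set $A$ and the facilities of $B$ lie in its interior.

Let $\mathrm{err}_0$ be the mass of the attached points that some wall separates from their facility. A given wall separates $x$ from $p(x)$ with probability at most $\min\{1,\ell(x)/w\}$. Points with $\ell(x)<\varepsilon$ are separated only if a wall passes within $\varepsilon$ of a facility, which has probability $O(m\varepsilon/w)\le1/4$. Hence $\mathrm{err}_0=O(\Psi/w)$ with probability at least $1/2$. We fix such a $w'$.

Slice along the walls one at a time, with $u$ the outward normal and $\xi=1/2$. Each time, set the second child aside as an outer piece and continue with the first. What remains at the end, if anything, is the *tube* $(Q^*,P^*)$.

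Consider one wall, and let $e'$ be the current excess. The set $E_2$ is disjoint from $A\cup B$, so $\mu(E_2)\le e'+\mathrm{err}_0$. By (1) and (2), $|f_1|\le2(e'+\mathrm{err}_0)$, and the outer piece has defect at most $3(e'+\mathrm{err}_0)$. In the first child, replace $A$ by $A\setminus Z_1$, and replace $B$ by a subset of the same mass, possibly zero. The excess of this child is at most $e'+\mathrm{err}_0+3|f_1|$.

There are only $2d$ walls. Hence the outer pieces have defect $O(e+\mathrm{err}_0)$, the tube has excess $O(e+\mathrm{err}_0)$, and its sets $A^*,B^*$ have mass $\delta^*=\delta-O(e+\mathrm{err}_0)$.

We now apply Lemma 1 once to each outer piece and once to the tube. Let $\bar e$ be the sum of $e$, $\mathrm{err}_0$ and the errors of these grids. Then
$$\bar e=e+O^*(\Psi/w).\tag{6}$$

**Step 2: slicing an outer piece $(Q^\circ,P^\circ)$.** Let $u_0$ be the $(i+1)$-st coordinate vector of the original coordinate system. Take $h=D/(2K\sqrt d)$ and $\tau=h/D$. The thresholds are the $O(K)$ grid values strictly between the minimum and the maximum of $u\cdot x$ on $V$. Choose $\xi$ so that (5) holds for the set of all slabs, and give the children the links of Lemma 2.

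The core $V_j$ of a child is the closure of $V\cap T_j$. It is nonempty, and its width in direction $u_0$ is at most $h+\tau D=D/(K\sqrt d)$. If $i+1<d$, the child gets scale $D$ and phase $i+1$. If $i+1=d$, then $\mathrm{diam}\,V_j\le D/K$, and the child gets scale $D/K$ and phase $0$. In both cases the link radius $s$ is admissible, and the coefficient of the child's excess is $\omega/\alpha$.

By (5) and Lemma 2, $\sum e_j=O(\bar e)$. By (1) and (2), $\delta_j\le|f_j|=O(\bar e)$. The children therefore have loose mass $O(K\bar e)$ in total. For a point of $Q_j$, the distance from $p(x)$ to $V_j$ is $0$ if the point is attached in the child, and at most $\mathrm{dist}(p(x),V)+D$ otherwise. Hence
$$\sum_j\Phi_j\le W(Q^\circ)+O(GKD+\omega/\alpha)\,\bar e.\tag{7}$$

**Step 3: slicing the tube.** We use the coordinates of Step 1. Since $\delta>0$, some facility of $P$ is within distance $w$ of $b$. So all of $V$ is within distance $D+w$ of $b$. With $L=\min\{|ab|,D\}$, it follows that
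$$P^*\subseteq V^*=[-L-3w,\,3w]\times[-3w,3w]^{d-1}.$$
Take $u_0$ along the first axis, $\tau=1$ and $h=3\sqrt d\,w$. On $V^*$ we have $|u\cdot x-x_1|\le h$.

The grid values in $[-L+2w,-2w]$ determine two unbounded *end slabs* and at most $D/h$ *fine slabs* between them. (If there is no such value, then $L=O(w)$, and the whole space is a single end slab.) The set $A^*$ lies in the first slab, and the facilities of $B^*$ lie in the last. Every end slab or fine slab meets $V^*$ in a nonempty set of diameter $O(w)$.

Call the first and the last rich fine slab the *guards*. Put $H=D/K$. Divide the fine slabs into $K$ consecutive groups of thickness at most $H+h$, where thickness is measured by $u\cdot x$. In each group, consider the rich fine slabs other than the guards. If there are any, merge all fine slabs from the first of them to the last into one *long* slab.

The unmerged slabs are *short*. They are the end slabs, the guards, and some poor fine slabs. Let $y_j$ be the thickness of a long slab $T_j$, and put $y=\sum y_j\le D$. The number of remaining thresholds is at most $(D-y)/h+K+1$.

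Slice with these thresholds, choosing $\xi$ so that (5) holds for the set $\mathcal J$ of all slabs except the end slabs. Each child gets phase $0$, and its core $V_j$ is the closure of $V^*\cap T_j$. For a suitable $c_0=O(1)$:

- a short child gets scale $c_0w$ and no link;
- a long child gets scale $D_j=(H+y_j)/2+c_0w$ and the link of Lemma 2.

These scales bound the diameters of the cores, since $y_j\le H+h$. They are at most $2H$ when $\Gamma$ is large. The link radius $s$ is admissible because $D_j\ge H/2$.

We now bound the three terms of the potential of these children.

*Excess terms.* The slabs of $\mathcal J$ avoid $A^*$ and the facilities of $B^*$, so $\sum_{\mathcal J}(\beta_j+\Delta_j)=O(\bar e)$. No hyperplane sweeps across a whole guard, so the regions of the long children lie within the slabs of $\mathcal J$. By Lemma 2, the long children and the poor short children other than the ends have total excess $O(\bar e)$. Also $|f_j|-\delta_j=O(\bar e)$ for each long child.

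For a threshold $t_j$, compare $Q^*\cap\{u\cdot x\le t_j\}$ with the disjoint union $S(P_1\cup\dots\cup P_j)\cup A^*$. They differ only in cut points, loose points outside $A^*$, and missing points outside $B^*$. Hence $\|M_j-\delta^*\|=O(\bar e)$. Since $\|f_j\|=\|M_j\|$, this gives
$$|f_j|\le2\|\delta\|+O(\bar e)\ \text{ for all }j,\qquad\|\delta_j\|\le\|\delta\|+O(\bar e)\ \text{ for long children}.\tag{8}$$

By (2), (8) and $\delta\le2\|\delta\|$, the at most four children of end slabs and guards have excess $O(\|\delta\|+\bar e)$. The excess coefficient is $O(Cw)$ for a short child, and at most $2CH\le2\omega/\alpha$ for a long one. The excess terms thus add up to at most
$$O(Cw)\,\|\delta\|+O(D+\omega/\alpha)\,\bar e.\tag{9}$$

*Link terms.* Let $k=|P|$. All long children but at most one have $|P_j|\le k/2$, and hence $g(|P_j|)\le g(k)-G/\lambda$. Also $\sum D_j\le(D+y)/2+c_0Kw$. Using $K\ge8$,
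$$\begin{aligned}\sum_j g(|P_j|)D_j&\le\Big(g(k)-\frac G\lambda\Big)\Big(\frac{D+y}2+c_0Kw\Big)+\frac{2GH}\lambda\\&\le g(k)D-\frac{G(D-y)}2-\frac{GD}{4\lambda}+O(GKw).\end{aligned}\tag{10}$$
By (8), the link terms add up to at most $\|\delta\|$ times this bound, plus $O(GD)\bar e$.

*Distance terms.* Let $x\in Q_j$ lie in the slab $T_l$. Suppose first that, in the tube, $x$ is cut, or is loose and outside $A^*$. Such points have mass $O(\bar e)$. For them we use $\mathrm{dist}(p(x),V_j)\le\mathrm{dist}(p(x),V)+O(D)$, which holds because $V$ and $V^*$ lie within distance $O(D)$ of $b$.

For every other $x$ we choose a point $z\in V^*\cap T_l$. If $x$ is attached in the tube, take $z=p(x)$. If $x\in A^*$, take $z=(-L,0,\dots,0)$. In the latter case
$$|p(x)-z|\le w+|ab|-L\le\mathrm{dist}(p(x),V)+3w,$$
because $|ab|\le\mathrm{dist}(p(x),V)+D+2w$.

If $j\ne l$, then $x$ is swept by the $|j-l|$ hyperplanes between $T_l$ and $T_j$. None of them sweeps across a whole rich fine slab. So the slabs strictly between $T_l$ and $T_j$ are short. Moreover, if $T_l$ is long, then $x$ lies in the fine slab at the end of $T_l$ facing $T_j$, and so does $z=p(x)$. Therefore
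$$\mathrm{dist}(z,V_j)=O(w|j-l|).$$

The integral of $|j-l|$ over $Q^*$ is $\sum|f_j|$. By (8) and the bound on the number of thresholds, the distance terms add up to at most
$$W(Q^*)+O(D-y+Kw)\,\|\delta\|+O(D)\,\bar e.\tag{11}$$

*The sum.* In (9), (10) and (11) together, the coefficient of $\|\delta\|$ is at most
$$g(k)D-\frac{G(D-y)}2+O(D-y)-\frac{GD}{4\lambda}+O\Big(\frac{(GK+C)D}{\Gamma\lambda}\Big).$$
This is at most $g(k)D$ when $G$ and $\Gamma$ are large. Thus the children of the tube satisfy
$$\sum_j\Phi_j\le W(Q^*)+g(k)\|\delta\|D+O(GD+\omega/\alpha)\,\bar e.\tag{12}$$

Finally, add (12) and the at most $2d$ inequalities (7). The total coefficient of $\bar e$ is $O(GKD+\omega/\alpha)$. Since $\omega\ge CD/K$, it is at most $\omega$ when $\alpha$ and $C$ are large. The children therefore have total potential at most $\Phi+\omega(\bar e-e)$. By (6) and $\omega/w\le C\Gamma\lambda$, we obtain:

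**Lemma 3** *A node of potential $\Phi$ and charge $\Psi$ can be split into nodes of total potential at most $\Phi+O^*(\lambda)\Psi$.*

### 2.3 TUBE-MIN-SUM is an $O(\log^2m)$-approximation

Along any branch of the recursion the scale never increases, and it drops by a factor of at least $2$ within every $d$ generations. So the recursion ends.

We first bound the total charge. The nodes whose regions contain a point $x$ form one branch. The point contributes nothing to the charge of a node with $D>(\Gamma m)^2\ell(x)$. It contributes $\ell(x)$ to each of the $O^*(\lambda)$ nodes with $\ell(x)\le D\le(\Gamma m)^2\ell(x)$. It contributes $D$ to each node with $D<\ell(x)$, and these scales add up to $O(\ell(x))$. The total charge is therefore $O^*(\lambda)\,\mathrm{cost}(\mathsf{ref})$.

The root has potential $0$. By Lemma 3, the leaves have total potential $O^*(\lambda^2)\,\mathrm{cost}(\mathsf{ref})$.

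For each cell $\sigma_j$, choose a point $z_j$ in the core $V$ of its leaf. For $x\in\sigma_j$,
$$|x-z_j|\le\ell(x)+\mathrm{dist}(p(x),V)+\mathrm{cost}(\mathsf{ref})/m.$$
Integrating, we get
$$F:=\sum_j\int_{\sigma_j}|x-z_j|\,d\mu=O^*(\lambda^2)\,\mathrm{cost}(\mathsf{ref}).\tag{13}$$

Now let $\mathcal P'=\{p'_1,\dots,p'_m\}$ be any set of facilities, and let $R'_1,\dots,R'_m$ be any division for it. The matrix with entries $\mu(R'_i\cap\sigma_j)$ is doubly stochastic. By Birkhoff's theorem it is a convex combination of permutation matrices. Hence a minimum-weight matching between $\mathcal P'$ and the cells has weight at most
$$F+\sum_{i,j}\mu(R'_i\cap\sigma_j)\,|z_j-p'_i|\le2F+\sum_i\int_{R'_i}|x-p'_i|\,d\mu.$$
So its weight is at most $2F+\mathrm{opt}(\mathcal P')$.

Since $\mu$ has a density, all balls of some fixed positive radius have mass at most $1/2$. The infimum of $\mathrm{opt}(\mathcal P')$ over all $\mathcal P'$ is therefore positive. Run the recursion on a set of facilities and a division $\mathsf{ref}$ whose cost is at most twice this infimum. Then (13) gives $F=O^*(\lambda^2)\,\mathrm{opt}(\mathcal P')$ for every $\mathcal P'$ at once. All our constants depend only on $d$, so we have proved the main result.

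**Theorem 1** *For every $d\ge2$ there is a constant $c_d$ with the following property. Let $\mu$ be a measure on $\mathbb R^d$ of integer mass $m\ge2$, with a density and a finite first moment. Then $\mathbb R^d$ can be partitioned into $m$ convex cells of mass $1$ such that, for every set $\mathcal P$ of $m$ facilities, some matching of the cells to the facilities has cost at most $c_d\log^2m\cdot\mathrm{opt}(\mathcal P)$.*

### 2.4 Finite demand and the running time

Suppose that the demand consists of $n$ distinct clients, each of mass $m/n$, where $m$ divides $n$. When slicing, order the points of $\mathbb R^d$ by $u\cdot x$, breaking ties lexicographically. Intervals in this order are convex, and every integer mass is attained by an initial interval. A buffer is now a maximal run of clients of mass at most $2/3$. The subsets needed for links exist because all masses are multiples of $m/n$. The proofs of Lemmas 1–3, of (13) and of the matching bound are otherwise unchanged.

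An optimal division $\mathsf{ref}$ is found in polynomial time by the Hungarian method [10], using $n/m$ copies of each facility. If its cost is $0$, then $n=m$ and the Voronoi diagram is optimal. Otherwise, let $\Lambda$ be the *spread*, that is, the ratio between the largest and the smallest nonzero distance among the clients and facilities. The recursion has $O(\log(n\Lambda))$ generations, with at most $m$ nodes in each.

Every random choice of walls, of a grid or of $\xi$ succeeds with probability at least $1/2$. Success can be tested in polynomial time, so we repeat each choice until it succeeds. The final matching is a second application of the Hungarian method.

**Theorem 2** *Fix $d\ge 2$. Given $m\ge2$ facilities and $n$ distinct clients in $\mathbb R^d$, where $m$ divides $n$, one can compute a division into convex regions with $n/m$ clients each, whose cost is $O(\log^2m)$ times that of the best balanced assignment. The expected running time on a real RAM is polynomial in $n$ and $\log\Lambda$.*

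### 2.5 Comparison with power diagrams

The division that minimizes the integral of the *squared* distance is a power diagram, and hence is convex [3]. We show that it does not keep chains short.

Let $N\ge8$ be divisible by $4$. Consider the path through $(0,1)$, $(N/4,1)$, $(N/4,0)$ and $(0,0)$. Place facilities $q_0,\dots,q_M$ along it at spacing $1/N$, so that $M=N^2/2+N<N^2$ and $m=M+1$. Spread mass $1$ uniformly in a disc of radius $\eta$ around each $q_j$, except that $q_0$ gets mass $3/2$ and $q_M$ gets mass $1/2$. Sending the surplus directly to $q_M$ shows that $\mathrm{opt}\le1/2+m\eta$.

Let $\pi_{ij}$ be the mass that the least-squares division sends from disc $i$ to facility $j$. As $\eta\to0$, every limit point of these matrices is optimal for the problem in which the discs are points. For all $i,j$ we have
$$|q_i-q_j|^2\ge(j-i)/N^2.$$
Equality holds exactly when $j\in\{i,i+1\}$, or when $j=i+2$ and $q_{i+1}$ is one of the two corners.

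Every feasible matrix has $\sum\pi_{ij}(j-i)=M/2$. Passing mass $1/2$ from each point to the next uses only pairs with equality. Hence every optimal matrix uses only such pairs.

Consequently, if neither $q_{j-1}$ nor $q_j$ is a corner, facility $j$ receives mass $1/2$ from each of these two points. Its region then costs at least $1/(2N)$, wherever it is served from. There are $M-4$ such regions, with total cost at least $N/4$ in the limit. Taking $\eta$ small gives the following.

**Theorem 3** *For infinitely many $m$ there are a planar demand density and $m$ facilities for which the balanced power diagram of the facilities has cost $\Omega(\sqrt m)\cdot\mathrm{opt}$, even if its cells are rematched optimally.*

## 3 Concluding Remarks

**Remark 1** Aronov, Carmi and Katz [1] extended the constant-factor approximation of [5] to uniform demand in fat convex polygons. Dumitrescu, Jiang and Tóth [7] improved the constant. Partitions into fat convex pieces of equal area were recently studied by Pach and Tardos [11]. For uniform demand in a fat convex polygon, the constant factors remain better than our bound.

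**Remark 2** Several ingredients come from earlier work. Building the cells first and matching them afterwards is the idea of Carmi and Katz [5]. Charging random cuts to the length of a reference solution, and ignoring distances that are tiny at the current scale, follow Bartal [4] and Arora [2]. Protecting selected paths, so that they lengthen by only a factor $1+O(1/\log m)$ per level, is inspired by the low-stretch spanning trees of Elkin, Emek, Spielman and Teng [8]. In our setting the point at which a chain crosses a cut cannot be chosen, since it is dictated by the demand and by exact balance. The tubes and estimate (3) deal with this.

**Remark 3** We have no lower bound that grows with $m$ for the best convex division, so the factor in Theorem 1 might be replaceable by a constant. Our proof also needs equal loads, because it rounds masses to integers, and its constant grows rapidly with $d$. Unequal loads and unbounded dimension are left open.
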